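# SIMULTANEOUSLY OPTIMAL DETERMINISTIC ORACLE COUNTS FOR ALL FIVE OPERATORS OF THE SPLIT MONOTONE VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split monotone variational inclusion problem involves two maximal monotone operators, two inverse strongly monotone operators and a bounded linear operator. For consistent problems in Hilbert spaces, with resolvents available for every parameter, we determine up to constant factors how often a deterministic method must call each operator. A relative residual $\varepsilon$ costs $\varepsilon^{-1}$ calls to each resolvent, $\varepsilon^{-1}$ calls to the linear operator and $\varepsilon^{-2}$ calls to each inverse strongly monotone operator. If one of the latter is sectorial with a known angle $\theta$, its own count drops to $\varepsilon^{-\pi/(\pi-\theta)}$, with no further assumption on the other four operators. One algorithm attains all five counts at once, without logarithmic factors. Each lower bound, proved in infinite dimension, holds even if the other four operators are known completely. A viscosity version of the algorithm converges strongly and tolerates vanishing perturbations between its rounds.

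**Keywords.** Split monotone variational inclusion problem; Forward-backward algorithm; Oracle complexity; Complexity separation; Sectorial operator.

## 1. Introduction

Throughout, $A$ is a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. For $i=1,2$, the operator $B_i:H_i\to2^{H_i}$ is maximal monotone and $C_i:H_i\to H_i$ is $\nu_i$-inverse strongly monotone. The split monotone variational inclusion problem (SMVIP) asks for $x^*\in H_1$ with

$$0\in(B_1+C_1)x^*\quad\text{and}\quad 0\in(B_2+C_2)Ax^*.\tag{1.1}$$

We write $\Omega$ for its solution set. Taking $C_i=0$ and normal cones for the $B_i$ gives the split feasibility problem of Censor and Elfving [1].

Problem (1.1) is due to Moudafi [2], who proved weak convergence of an iteration of the form

$$x_{n+1}=U\big(x_n+\gamma A^*(T-I)Ax_n\big),\tag{1.2}$$

where $U$ and $T$ are forward-backward operators of the two inclusions. Much later work tries to make (1.2) faster, for instance by inertial terms [3, 4]. Zheng and Guo [5] combined inertia, scaling, a viscosity term and superiorization with restarted perturbations. They proved strong convergence and observed fewer iterations in experiments.

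These methods use all five operators in every iteration, although a product with $A$, a resolvent and a forward evaluation may have very different costs. It is therefore natural to ask how many calls each operator requires, and whether one method can be optimal for all of them.

Some related complexities are known. For a single nonexpansive operator, the optimal residual after $N$ calls has order $1/N$ [6, 7], and the same holds for a consistent linear equation [8]. Sliding methods, introduced by Lan [9], give separate counts for the terms of a sum. They have been developed for variational inequalities and saddle problems [10, 11, 12]; see also [13, 14] for the sum of a gradient and a monotone operator. Under assumptions of strong monotonicity and cocoercivity type, random skipping reduces the number of proximal steps to about the square root of the number of forward steps [15]. For linear operators, rates between those of gradients and general monotone operators come from polynomial approximation [16]. Azizian et al. [17] obtained local nonlinear versions of such rates.

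In this paper we answer both questions for deterministic methods. Assume that $\Omega\ne\emptyset$ and, after rescaling $H_2$, that $\|A\|\le1$. Given a starting point $x_0$, put $R=d(x_0,\Omega)$. We call $(x,y)\in H_1\times H_2$ an *$(\varepsilon_1,\varepsilon_2,\delta)$-solution* if

$$\nu_1d\big(0,(B_1+C_1)x\big)\le\varepsilon_1R,\qquad \nu_2d\big(0,(B_2+C_2)y\big)\le\varepsilon_2R,\qquad\|Ax-y\|\le\delta R.\tag{1.3}$$

Let $C_i$ be $\theta_i$-sectorial (Definition 2.2), and put $\beta_i=2-2\theta_i/\pi$. One may always take $\theta_i=\pi/2$. One may take $\theta_i=\pi/m$ for an $m$-cyclically monotone operator, and $\theta_i=0$ for a gradient. For $0<\varepsilon_1,\varepsilon_2\le\delta\le1$, the dimension-free worst-case numbers of calls have the following orders.

| Oracle | General tolerances | $\varepsilon_1=\varepsilon_2=\delta=\varepsilon$ |
|---|---|---|
| $A$, $A^*$ | $\delta^{-1}$ | $\varepsilon^{-1}$ |
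| resolvent of $B_i$, any parameter | $(\varepsilon_i\delta)^{-1/2}$ | $\varepsilon^{-1}$ |
| $C_i$ | $(\varepsilon_i\delta)^{-1/\beta_i}$ | $\varepsilon^{-\pi/(\pi-\theta_i)}$ |

Theorem 3.7 attains all entries simultaneously, with an absolute constant. Theorem 4.1 proves each lower bound when the other four operators are free of charge; its constant for $C_i$ depends on $\theta_i$. Thus there is no trade-off between the oracles. Under the standard assumptions alone, a deterministic method that calls them in fixed proportions needs order $\varepsilon^{-2}$ products with $A$ and resolvents, whereas $\varepsilon^{-1}$ suffice.

The upper bounds follow from a separation theorem for a maximal monotone operator plus a fixed number of inverse strongly monotone operators (Theorem 3.5). Each forward term pays only for its own constant and its own angle. The maximal monotone term is arbitrary, so the sum need not be sectorial for any angle below $\pi/2$.

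The proof runs each operator on its own time grid and replaces it between calls by an affine model. The models are updated by steps of Tseng [18] and Peaceman–Rachford [19] type. Acceleration comes from factorizing a multiplier, as in the method of Zames and Falb [20], which Lessard, Recht and Packard [21] applied to optimization. We obtain the multiplier by an extension to a half-plane, in the spirit of [22]. A restart pattern related to recursive regularization [23] and multigrid W-cycles avoids logarithmic losses.

Section 2 fixes the terminology. Section 3 presents the algorithms and their analysis, and Section 4 gives the worst-case examples.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The inner product of its complexification is linear in the first argument. We write $J^M_\lambda=(I+\lambda M)^{-1}$ for the resolvent of $M$, and $P_Q$, $N_Q$ for the projection onto and the normal cone of a closed convex set $Q$. The distance to the empty set is $+\infty$.

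**Definition 2.1.** ([24]) Let $F:H\to H$.

(i) $F$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2$ for all $x,y$.

(ii) $F$ is $m$-cyclically monotone if $\sum_{k=1}^m\langle Fx_k,x_k-x_{k+1}\rangle\ge0$ whenever $x_{m+1}=x_1$.

A $1/L$-ism operator is $L$-Lipschitz, and the converse holds for gradients of convex functions. The sum of a $1/L$-ism and a $1/L'$-ism operator is $1/(L+L')$-ism [24].

**Definition 2.2.** Let $\theta\in[0,\pi/2]$. A monotone Lipschitz operator $F:H\to H$ is *$\theta$-sectorial* if

$$\cos\theta\,\big|\langle v',w\rangle-\langle w',v\rangle\big|\le\sin\theta\,\big(\langle v',v\rangle+\langle w',w\rangle\big)\tag{2.1}$$

whenever $x,v,w\in H$ and the map $(t,s)\mapsto F(x+tv+sw)$ is differentiable at $(0,0)$ with partial derivatives $v',w'$.

For differentiable $F$, this says that the numerical range of each $F'(x)$ lies in the sector $|\arg\zeta|\le\theta$. The condition weakens as $\theta$ grows, and it is automatic for $\theta=\pi/2$. The linear case of the next lemma goes back to Asplund [25].

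**Lemma 2.3.** *A Lipschitz $m$-cyclically monotone operator is $\pi/m$-sectorial. The converse holds for continuous affine operators. Lipschitz gradients of convex functions are $0$-sectorial.*

*Proof.* The case $m=2$ is clear. For $m\ge3$, put $a=2\pi/m$ and $x_k=x+r(v\cos ka\pm w\sin ka)$. The cyclic sum equals

$$\tfrac{mr^2}2\Big[(1-\cos a)\big(\langle v',v\rangle+\langle w',w\rangle\big)\mp\sin a\,\big(\langle v',w\rangle-\langle w',v\rangle\big)\Big]+o(r^2),$$

which gives (2.1) with $\theta=\pi/m$.

For an affine operator with linear part $D$, the discrete Fourier transform writes the cyclic sum as a positive multiple of $\sum_j\operatorname{Re}\big[(1-e^{-\mathrm ija})\langle D\hat x_j,\hat x_j\rangle\big]$. Each nonzero factor $1-e^{-\mathrm ija}$ has argument at most $\pi/2-\pi/m$ in absolute value. This proves the converse.

Finally, gradients of convex functions are $m$-cyclically monotone for every $m$. □

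**Lemma 2.4.** ([24]) *Let $M$ be maximal monotone. Then $J_\lambda^M$, $I-J_\lambda^M$ and $2J_\lambda^M-I$ are nonexpansive, and $M+F$ is maximal monotone for every monotone Lipschitz $F:H\to H$. If $Z=M^{-1}0\neq\emptyset$, then $J^M_\lambda u\to P_Zu$ as $\lambda\to\infty$.*

Put $D_\lambda(u)=\|u-J_\lambda^Mu\|$. If $m\in Mz$, then $z=J_\lambda^M(z+\lambda m)$, so $D_\lambda(z)\le\lambda\|m\|$. Hence

$$D_\lambda(u)\le\|u-z\|+\lambda\|m\|\qquad(u\in H,\ m\in Mz).\tag{2.2}$$

**Definition 2.5.** A *deterministic method* for (1.1) knows $x_0,\nu_i,\theta_i$ and the tolerances, and it learns the operators only through calls. A call to $C_i$ returns $C_iv$, a call to $B_i$ returns $J^{B_i}_\lambda v$, and a call to $A$ returns $Av$ or $A^*v$. The method chooses $v$ and $\lambda>0$. Other computation is not counted.

For equal tolerances, (1.3) is equivalent to the usual fixed point criterion. Take $U=J^{B_1}_{\nu_1}(I-\nu_1C_1)$ and $T=J^{B_2}_{\nu_2}(I-\nu_2C_2)$. Since the resolvents and $I-\nu_iC_i$ are nonexpansive, an $(\varepsilon,\varepsilon,\varepsilon)$-solution satisfies $\|x-Ux\|+\|Ax-TAx\|\le4\varepsilon R$. Conversely, if this sum is at most $\varepsilon R$, then $(Ux,TAx)$ is an $(\varepsilon,\varepsilon,\varepsilon)$-solution.

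## 3. Algorithms and the Complexity Analyses

Subsection 3.1 constructs the coefficients of the algorithm. Subsections 3.2 and 3.3 treat a general sum of operators, and Subsection 3.4 returns to (1.1).

### 3.1. Two filters for a sectorial operator

Fix $\theta\in[0,\pi/2]$ and $\sigma\in(0,1]$, and put $\beta=2-2\theta/\pi$. Define

$$\Lambda(\xi)=\sqrt{\sigma^2+\xi^2\sin^2\theta}+\mathrm i\xi\cos\theta,$$

$$\Gamma(\omega)=\sum_{\xi\in\omega+2\pi\mathbb Z}\frac1{\overline{\Lambda(\xi)}\,(1+\Lambda(\xi))},\qquad\Pi(\omega)=|e^{\sigma-\mathrm i\omega}-1|^2\,\Gamma(\omega).$$

Note that $|\Lambda(\xi)|^2=\sigma^2+\xi^2$ and $\operatorname{Re}\Lambda>0$. Every term of $\Gamma$ has positive real part, and the series and its derivative converge uniformly. Thus $\Pi$ is a $2\pi$-periodic $C^1$ function with $\operatorname{Re}\Pi>0$ and $\Pi(-\omega)=\overline{\Pi(\omega)}$.

**Lemma 3.1.** *Let $F$ be $\theta$-sectorial with $F0=0$, and let $\sum_{n\in\mathbb Z}e^{2\sigma n}\|x_n\|^2<\infty$. Put $\hat x(\omega)=\sum_ne^{(\sigma-\mathrm i\omega)n}x_n$ and $\hat g(\omega)=\sum_ne^{(\sigma-\mathrm i\omega)n}Fx_n$. Then*

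$$\int_{-\pi}^{\pi}\Pi(\omega)\langle\hat x(\omega),\hat g(\omega)\rangle\,d\omega\ge0.$$

*Proof.* The operator $(\mathcal Fy)(t)=e^{\sigma t}F(e^{-\sigma t}y(t))$ is monotone and Lipschitz on $L^2(\mathbb R;H)$. Regard $\Lambda$ as a Fourier multiplier, with the convention $\hat y(\xi)=\int y(t)e^{-\mathrm i\xi t}dt$. We first prove that

$$\langle\Lambda y,\mathcal Fy\rangle_{L^2}\ge0\qquad\text{for all }y\in W^{1,2}(\mathbb R;H).\tag{3.1}$$

By continuity, we may assume that $\theta>0$ and that $\hat y$ is smooth with compact support. The even function $k(\xi)=(\sigma\cos\theta+\operatorname{Re}\Lambda(\xi))/\sin\theta\ge\sigma$ satisfies

$$\sin\theta\,(k^2-\xi^2-\sigma^2)=2\sigma k\cos\theta.\tag{3.2}$$

For $t\in\mathbb R$ and $s\ge0$, define

$$Y(t,s)=\frac1{2\pi}\int e^{(\mathrm i\xi-\sigma)t-k(\xi)s}\,\hat y(\xi)\,d\xi,\qquad G=F\circ Y,$$

$$V_1=e^{2\sigma t}(Y_t\sin\theta+Y_s\cos\theta),\qquad V_2=e^{2\sigma t}(Y_s\sin\theta-Y_t\cos\theta).$$

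Equation (3.2) gives $\partial_tV_1+\partial_sV_2=0$. Since $k\sin\theta+(\mathrm i\xi-\sigma)\cos\theta=\Lambda$, we also have $-V_2(t,0)=e^{\sigma t}(\Lambda y)(t)$.

The map $G$ is locally Lipschitz with values in a Hilbert space, so it is differentiable almost everywhere. At such a point, replacing $Y$ by its tangent map does not change the derivative of $G$, because $F$ is Lipschitz. Hence (2.1) gives, almost everywhere,

$$0\le\langle G_t,V_1\rangle+\langle G_s,V_2\rangle=\partial_t\langle G,V_1\rangle+\partial_s\langle G,V_2\rangle.$$

The function $e^{\sigma t}Y$ and its derivatives decay faster than any power of $|t|+s$. Moreover, $\|G\|$ and $\|\nabla G\|$ are bounded by multiples of $\|Y\|$ and $\|\nabla Y\|$. Integration over the half-plane therefore yields $0\le-\int\langle G(t,0),V_2(t,0)\rangle dt$, which is (3.1).

Next, let $X(t)=e^{\sigma t}x_n$ for $t\in[n,n+1)$, and put $y=(1+\Lambda)^{-1}X\in W^{1,2}$. Then $X-y=\Lambda y$. Monotonicity of $\mathcal F$ and (3.1) give

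$$\langle\Lambda(1+\Lambda)^{-1}X,\mathcal FX\rangle_{L^2}\ge\langle\Lambda y,\mathcal Fy\rangle_{L^2}\ge0.$$

The Fourier transforms of $X$ and $\mathcal FX$ are $\hat x(\xi)$ and $\hat g(\xi)$ multiplied by $(e^{\sigma-\mathrm i\xi}-1)/(\sigma-\mathrm i\xi)$. Apply Plancherel's theorem, use $|\sigma-\mathrm i\xi|^2=\Lambda\overline\Lambda$, and sum over the periods. □

The next lemma says that suitably filtered inputs and outputs of $F$ are still monotone on average, while the instantaneous gain is reduced by a factor of order $h^{\beta-1}$. Put $c_0=e^{17}$.

**Lemma 3.2.** *Let $h\in(0,1]$ and $w_n=e^{nh}-e^{(n-1)h}$. There are absolutely summable real sequences $(P_k)_{k\ge0}$ and $(Q_k)_{k\ge0}$, depending only on $\theta$ and $h$, with*

$$\sum_kP_k=\sum_kQ_k=1,\qquad P_0,Q_0>0,\qquad P_0/Q_0\le c_0h^{\beta-1},$$

*that have the following property. Let $F$ be $\theta$-sectorial, let $z^*,x_0,\dots,x_N\in H$, and put $x_n=x_0$ for $n<0$. Then $X_n=\sum_kQ_kx_{n-k}$ and $G_n=\sum_kP_kFx_{n-k}$ satisfy*

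$$\sum_{n=1}^Nw_n\langle G_n-Fz^*,X_n-z^*\rangle\ge-\langle Fx_0-Fz^*,x_0-z^*\rangle.\tag{3.3}$$

*Proof.* Take $\sigma=h/2$ and expand the principal logarithm as $\log\Pi(\omega)=\sum_{k\in\mathbb Z}a_ke^{-\mathrm ik\omega}$. The $a_k$ are real and absolutely summable. Put

$$\mathsf Q(\zeta)=\exp\sum_{k\ge1}a_k\zeta^k,\qquad\mathsf P(\zeta)=\exp\sum_{k\ge1}a_{-k}\zeta^k.$$

Then $\Pi(\omega)=e^{a_0}\mathsf Q(e^{-\mathrm i\omega})\overline{\mathsf P(e^{-\mathrm i\omega})}$, and $\mathsf P$, $\mathsf Q$, $1/\mathsf Q$ have absolutely summable Taylor coefficients. Define

$$\sum_kQ_k\zeta^k=\frac{\mathsf Q(e^{-\sigma}\zeta)}{\mathsf Q(e^{-\sigma})},\qquad\sum_kP_k\zeta^k=\frac{\mathsf P(e^{-\sigma}\zeta)}{\mathsf P(e^{-\sigma})}.$$

We first prove (3.3). Both sequences sum to one, so by translation we may assume that $z^*=0$ and $Fz^*=0$. Up to positive constants, $(e^{\sigma n}X_n)$ and $(e^{\sigma n}G_n)$ are the convolutions of $(e^{\sigma n}x_n)$ and $(e^{\sigma n}Fx_n)$ with the coefficients of $\mathsf Q$ and $\mathsf P$, respectively.

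Continue $(x_n)$ beyond $N$ so that $X_n=0$ for $n>N$. Convolution with the coefficients of $1/\mathsf Q$ shows that $(e^{\sigma n}x_n)$ is square summable. Lemma 3.1 and Parseval's identity now give

$$\sum_{n\le N}e^{nh}\langle G_n,X_n\rangle\ge0.$$

For $n\le0$ we have $(X_n,G_n)=(x_0,Fx_0)$. Since $w_n=(1-e^{-h})e^{nh}$ and $\sum_{n\le0}w_n=1$, this proves (3.3).

It remains to estimate $P_0/Q_0$. From $\arg\Gamma(\omega)=-\sum_{k\ge1}(a_k-a_{-k})\sin k\omega$ we get

$$\log\frac{P_0}{Q_0}=\sum_{k\ge1}(a_k-a_{-k})e^{-\sigma k}=-\frac2\pi\int_0^\pi\arg\Gamma(\omega)\,\kappa(\omega)\,d\omega,\tag{3.4}$$

where

$$\kappa(\omega)=\sum_{k\ge1}e^{-\sigma k}\sin k\omega=\frac{\sin\omega}{2(\cosh\sigma-\cos\omega)}.$$

On $(0,\pi)$ this kernel satisfies

$$0\le\kappa(\omega)\le\min\{1/\omega,\ \omega/\sigma^2\},\qquad\int_0^\pi\kappa=\log\coth(\sigma/2)\ge\log(1/h).$$

Let $0<\omega<\pi$ and $\varphi=\pi/2-\theta$. The term $\xi=\omega$ of $\Gamma(\omega)$ differs from $1/\overline{\Lambda(\omega)}$ by at most $1$. The other terms have total modulus at most $\sum_{\xi\ne\omega}\xi^{-2}\le1/4$. Also $|\Lambda(\omega)-\omega e^{\mathrm i\varphi}|\le\sigma$. Hence

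$$|\omega e^{-\mathrm i\varphi}\Gamma(\omega)-1|\le\sigma/\omega+2\omega.$$

Because $|\arg\zeta|\le\pi|\zeta-1|$ for $\zeta\neq0$, it follows that $|\arg\Gamma(\omega)-\varphi|\le\pi(\sigma/\omega+2\omega)$. Substituting into (3.4), and using $2\varphi/\pi=\beta-1$, we obtain

$$\log(P_0/Q_0)\le(\beta-1)\log h+2(2+2\pi)\le(\beta-1)\log h+17.\qquad\square$$

### 3.2. The multirate forward-backward algorithm

In this subsection and the next, $H=H_1\times\dots\times H_d$, and $z^j$ is the $j$-th block of $z\in H$. We consider

$$M=B+F_1+\dots+F_p.$$

The symbol $c(p)$ denotes constants that depend only on $p$.

**Assumption 3.3.**

(i) $B=B_1\times\dots\times B_d$, where each $B_j$ is maximal monotone on $H_j$.

(ii) Each $F_i:H\to H$ is $1/L_i$-ism and $\theta_i$-sectorial, with known $L_i>0$ and $\theta_i$.

(iii) $F_i$ depends only on the blocks in a known nonempty set $S_i\subset\{1,\dots,d\}$, and its values vanish in all other blocks.

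Put $\beta_i=2-2\theta_i/\pi$ and $\bar L_j=\sum_{i:\,j\in S_i}L_i$.

The following algorithm approximates $J_\lambda^Mu$ when $p\ge1$. We write it for $\lambda=1$. For other values, multiply $B$, $F_i$, $L_i$ and $m_0$ by $\lambda$.

**Algorithm 1.** Given $u,z_0\in H$, $m_0\in Mz_0$ and $\eta\in(0,1)$, put

$$b_0=m_0-\sum_iF_iz_0,\qquad t_*=\lceil\log(4/\eta^2)\rceil,\qquad\tau=\eta^2/8.$$

Each of the $p+d$ operators has its own mesh $h$, slope $\ell$ and state $v_n$. On its $n$-th cell $I_n=[(n-1)h,nh)$ it is represented by an affine model $Y(t)$, specified below. The step function $X:[0,t_*)\to H$ is determined by

$$X(t)-u+\sum_{\text{all operators}}Y(t)=0.\tag{3.5}$$

At the end of $I_n$, the operator receives the mean $X_n=w_n^{-1}\int_{I_n}e^tX(t)\,dt$, where $w_n=\int_{I_n}e^tdt$. It then computes a point $v_n'$ and sets

$$v_{n+1}=e^{-h}v_n'+(1-e^{-h})v_1.\tag{3.6}$$

*Forward steps for $F_i$.* Let $1/h=\lceil(c_0pL_i/\tau)^{1/\beta_i}\rceil$, and take $(P_k)$, $(Q_k)$ from Lemma 3.2 with $\theta=\theta_i$. Put $\ell=L_iP_0/Q_0$, $v_1=z_0$, and $x_n=z_0$ for $n\le0$. Define

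$$\Psi_n(z)=\frac1{Q_0}\Big(z-\sum_{k\ge1}Q_kx_{n-k}\Big),\qquad\Phi_n(z)=P_0F_i\Psi_n(z)+\sum_{k\ge1}P_kF_ix_{n-k},$$

and use

$$\begin{cases}Y(t)=\Phi_n(v_n)+\ell\,(X(t)-v_n),&t\in I_n,\\ x_n=\Psi_n(X_n),\\ v_n'=X_n-\big(\Phi_n(X_n)-\Phi_n(v_n)\big)/\ell.\end{cases}\tag{3.7}$$

*Backward steps for $B_j$.* Let $\ell=(1+\bar L_j)^{1/2}$, $1/h=\lceil\ell/\tau\rceil$ and $v_1=z_0^j-b_0^j/\ell$. Regarding $H_j$ as a subspace of $H$, use

$$\begin{cases}Y(t)=\ell\,(X^j(t)-v_n),&t\in I_n,\\ v_n'=\big(2J^{B_j}_{1/\ell}-I\big)(2X_n^j-v_n).\end{cases}\tag{3.8}$$

*Output.* Return $\bar z=(e^{t_*}-1)^{-1}\int_0^{t_*}e^tX(t)\,dt$.

The algorithm is explicit. In each block, (3.5) is solved by dividing by a positive number, and its solution changes only when a cell ends. The series in $\Psi_n$ and $\Phi_n$ reduce to finite sums because the past is constant. A forward cell costs two calls to $F_i$, and a backward cell costs one call to $B_j$.

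**Proposition 3.4.** *Under Assumption 3.3, the output of Algorithm 1 satisfies*

$$\|\bar z-J_\lambda^Mu\|\le\eta\,\|z_0+\lambda m_0-u\|.$$

*The algorithm makes at most $c(p)\eta^{-3}(1+\lambda L_i)^{1/\beta_i}$ calls to $F_i$ and at most $c(p)\eta^{-3}(1+\lambda\bar L_j)^{1/2}$ calls to $B_j$.*

*Proof.* We may take $\lambda=1$. Each operator has $N=t_*/h$ cells, which gives the counts. Put

$$z^*=J_1^Mu,\qquad b^*=u-z^*-\sum_iF_iz^*\in Bz^*,\qquad\Delta=z_0-z^*,\qquad r=z_0+m_0-u.$$

We first bound the initial errors. With $g_i=F_iz_0-F_iz^*$ and $E_i=\langle g_i,\Delta\rangle\ge\|g_i\|^2/L_i$, we have

$$r=\Delta+(b_0-b^*)+\sum_ig_i.$$

Monotonicity of $B$ gives $\|\Delta\|^2+\sum_iE_i\le\langle r,\Delta\rangle$. Hence

$$\|\Delta\|\le\|r\|,\qquad\|r-\Delta\|\le\|r\|,\qquad\sum_iE_i\le\|r\|^2.\tag{3.9}$$

Since $g_i^j=0$ for $j\notin S_i$, the Cauchy–Schwarz inequality in each block yields

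$$\sum_j\frac{\|(b_0-b^*)^j\|^2}{1+\bar L_j}\le\|r-\Delta\|^2+\sum_i\frac{\|g_i\|^2}{L_i}\le2\|r\|^2.\tag{3.10}$$

Next, we record two facts that hold for every operator. Let $Y_n$ be the value of its $n$-th model at $X_n$. The linear part of the model is positive semidefinite, so for any fixed $Y^*$, Jensen's inequality gives

$$\int_0^{t_*}e^t\langle Y-Y^*,X-z^*\rangle dt\ge\sum_{n=1}^Nw_n\langle Y_n-Y^*,X_n-z^*\rangle.\tag{3.11}$$

For any fixed $v^*$, put $d_n=\|v_n-v^*\|^2$ and $d_n'=\|v_n'-v^*\|^2$. By (3.6) and convexity,

$$w_nd_n'\ge w_{n+1}d_{n+1}-(w_{n+1}-w_n)d_1.$$

Summing over $n<N$ and using $d_N'\ge0$, we get

$$\sum_{n=1}^Nw_n(d_n'-d_n)\ge-w_Nd_1\ge-he^{t_*}d_1.\tag{3.12}$$

Now consider $F_i$, and take $Y^*=F_iz^*$ and $v^*=z^*$. The vectors $X_n$ and $G_n=\Phi_n(X_n)$ are those of Lemma 3.2. The map $\Phi_n$ is $\ell$-Lipschitz, so $\|X_n-v_n'\|\le\|X_n-v_n\|$. By (3.7), $Y_n-G_n=\ell(v_n'-v_n)$. Therefore

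$$\langle Y_n-G_n,X_n-z^*\rangle=\frac\ell2\big(d_n'-d_n+\|X_n-v_n\|^2-\|X_n-v_n'\|^2\big)\ge\frac\ell2(d_n'-d_n).$$

We also have $\ell h\le c_0L_ih^{\beta_i}\le\tau/p$. Combining (3.3), (3.11) and (3.12) gives

$$\int_0^{t_*}e^t\langle Y-Y^*,X-z^*\rangle dt\ge-E_i-\frac{\tau e^{t_*}}{2p}\|\Delta\|^2.\tag{3.13}$$

Then consider $B_j$, and take $Y^*=b^{*j}$ and $v^*=z^{*j}-b^{*j}/\ell$. The nonexpansive map $2J^{B_j}_{1/\ell}-I$ sends $z^{*j}+b^{*j}/\ell$ to $v^*$. By polarization and (3.8),

$$\frac4\ell\langle Y_n-Y^*,X_n^j-z^{*j}\rangle=\big\|2X_n^j-v_n-z^{*j}-b^{*j}/\ell\big\|^2-d_n\ge d_n'-d_n.$$

Here $\ell h\le\tau$, so (3.11) and (3.12) give

$$\int_0^{t_*}e^t\langle Y-Y^*,X-z^*\rangle dt\ge-\frac{\tau e^{t_*}}2\Big(\|\Delta^j\|^2+\frac{\|(b_0-b^*)^j\|^2}{1+\bar L_j}\Big).\tag{3.14}$$

Finally, (3.5) says that $X-z^*=-\sum(Y-Y^*)$. Add (3.13) and (3.14) over all operators, and use (3.9) and (3.10). This yields

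$$\int_0^{t_*}e^t\|X-z^*\|^2dt\le(1+2\tau e^{t_*})\|r\|^2.$$

As $e^{t_*}-1\ge e^{t_*}/2$, Jensen's inequality gives $\|\bar z-z^*\|^2\le(2e^{-t_*}+4\tau)\|r\|^2\le\eta^2\|r\|^2$. □

### 3.3. The restarted algorithm and the separation theorem

Algorithm 1 turns a small residual into a small distance. Recursive restarts give a procedure that also returns a small residual.

**Theorem 3.5.** *Let Assumption 3.3 hold. There is a deterministic procedure which, given $u\in H$ and $\lambda>0$, returns $z\in H$ and $m\in Mz$ with*

$$\max\{\|z-u\|,\ \lambda\|m\|\}\le12^p\,\|u-J_\lambda^Mu\|.\tag{3.15}$$

*It makes at most $c(p)(1+\lambda L_i)^{1/\beta_i}$ calls to each $F_i$ and at most $c(p)(1+\lambda\bar L_j)^{1/2}$ calls to each $B_j$.*

*Proof.* We use induction on $p$. For $p=0$, take $z=J_\lambda^Bu$ and $m=(u-z)/\lambda$.

Let $p\ge1$ and $K=12^p$, and let $L_p$ be the smallest of the $L_i$. A block that belongs to no $S_i$ splits off and is handled by one resolvent, as for $p=0$. We may thus assume that $\bar L_j\ge L_p$ for all $j$.

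Put $\lambda_n=16^{-n}\lambda$, and let $n_*\ge0$ be the first index with $\lambda_{n_*}L_p\le1$. Put

$$t_n=\frac1{(n+1)(n+3)},\qquad K_n=\frac K2\prod_{n\le k<n_*}(1+t_k).$$

Since $\prod_{k\ge0}(1+t_k)=2$, we have $6\le K_n\le K$. For $n=n_*,\dots,0$, we construct a procedure $\mathcal R_n$ whose output $(z,m)=\mathcal R_n(u)$ satisfies, for every $u$,

$$m\in Mz,\qquad\max\{\|z-u\|,\lambda_n\|m\|\}\le K_nD_{\lambda_n}(u).\tag{3.16}$$

Then $\mathcal R_0$ satisfies (3.15). Below we write $\tilde z=J^M_{\lambda_n}u$ and $D=D_{\lambda_n}(u)$. Note that $(u-\tilde z)/\lambda_n\in M\tilde z$ has norm $D/\lambda_n$.

First let $n=n_*$. Replace $F_p$ by the constant $F_pu$, absorb this constant into $B$, and call the resulting sum $M'$. The set $M'\tilde z$ has an element of norm at most $2D/\lambda_n$, so (2.2) gives $\|u-J^{M'}_{\lambda_n}u\|\le3D$. The induction hypothesis yields $z$ and $m'\in M'z$ with

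$$\max\{\|z-u\|,\lambda_n\|m'\|\}\le KD/4.$$

Then $z$ and $m=m'+F_pz-F_pu$ satisfy (3.16).

For $n<n_*$, put $\eta_n=t_n/(544K)$ and define $\mathcal R_n(u)$ by

$$\begin{cases}(z_0,m_0)=\mathcal R_{n+1}(u),\\ \bar z=\text{the output of Algorithm 1 for }\lambda_n,u,z_0,m_0,\eta_n,\\ (z,m)=\mathcal R_{n+1}(\bar z).\end{cases}$$

By (2.2) at $\tilde z$, we have $D_{\lambda_{n+1}}(u)\le2D$. Hence $\|z_0+\lambda_nm_0-u\|\le34KD$, and Proposition 3.4 gives $\|\bar z-\tilde z\|\le t_nD/16$. Using (2.2) at $\tilde z$ again, we get $D_{\lambda_{n+1}}(\bar z)\le(1+t_n)D/16$. Consequently,

$$\lambda_n\|m\|\le K_{n+1}(1+t_n)D=K_nD,\qquad\|z-u\|\le\frac{K_nD}{16}+\frac{t_nD}{16}+D\le K_nD.$$

This proves (3.16).

It remains to count the calls. Fix an oracle, and let $(L,a)$ be $(L_i,1/\beta_i)$ or $(\bar L_j,1/2)$, as appropriate. Then $L\ge L_p$ and $1/2\le a\le1$. If $n_*=0$, the count follows from the induction hypothesis. Otherwise $\lambda_nL\ge1/16$ for all $n\le n_*$, so

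$$(1+\lambda_nL)^a\le17\cdot4^{-n}(\lambda L)^a.$$

The procedure $\mathcal R_n$ is entered $2^n$ times. Apart from its calls to $\mathcal R_{n+1}$, each entry costs at most $c(p)(n+3)^6(1+\lambda_nL)^a$. The total is at most

$$c(p)(\lambda L)^a\sum_{n\ge0}2^{-n}(n+3)^6,$$

and the series converges. □

For example, let $p=d=1$, and suppose that $B+F_1$ has a zero within distance $R$ of $u$. By (2.2) and (3.15), a residual of order $L_1RN^{-2+2\theta_1/\pi}$ is reached with $O(N)$ forward steps and $O(N^{1-\theta_1/\pi})$ backward steps, for every maximal monotone $B$.

### 3.4. Complexity, strong convergence and perturbation resilience for the SMVIP

**Assumption 3.6.**

(i) $B_1$ and $B_2$ are maximal monotone.

(ii) $C_i$ is $\nu_i$-ism and $\theta_i$-sectorial for $i=1,2$.

(iii) $\|A\|\le1$ and $\Omega\neq\emptyset$.

For $\theta_1=\theta_2=\pi/2$ these are, up to the normalization of $A$, the assumptions on the problem made in [5].

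Given $s_1,s_2\ge1$, define on $H_1\times H_2$

$$F_3(x,y)=\big(A^*(Ax-y),\ y-Ax\big),$$

$$M(x,y)=\big(s_1\nu_1(B_1+C_1)x\big)\times\big(s_2\nu_2(B_2+C_2)y\big)+F_3(x,y).\tag{3.17}$$

Here $F_3$ is the gradient of $\frac12\|Ax-y\|^2$. Assumption 3.3 holds with $p=3$, $(L_1,L_2,L_3)=(s_1,s_2,2)$, angles $(\theta_1,\theta_2,0)$, and $\bar L_j=s_j+2$.

Let $z=(x,y)$ and $m\in Mz$. Write $m=(s_1\nu_1m_1,s_2\nu_2m_2)+F_3z$, where $m_1\in(B_1+C_1)x$ and $m_2\in(B_2+C_2)y$. For $z^*=(x^*,Ax^*)$ with $x^*\in\Omega$, monotonicity and the triangle inequality give

$$\|Ax-y\|^2\le\langle m,z-z^*\rangle,\qquad s_i\nu_i\|m_i\|\le\|m\|+\|Ax-y\|.\tag{3.18}$$

In particular, the zero set of $M$ is $Z=\{(x,Ax):x\in\Omega\}$. From now on, $K=12^3$.

**Theorem 3.7.** *Let Assumption 3.6 hold, and let $0<\varepsilon_1,\varepsilon_2\le\delta\le1$. There is a deterministic method that returns an $(\varepsilon_1,\varepsilon_2,\delta)$-solution using at most*

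$$c\,\delta^{-1}\ \text{calls to }A,\qquad c\,(\varepsilon_i\delta)^{-1/2}\ \text{calls to }B_i,\qquad c\,(\varepsilon_i\delta)^{-1/\beta_i}\ \text{calls to }C_i\quad(i=1,2),$$

*where $c$ is an absolute constant. The method does not need to know $R$.*

*Proof.* Apply Theorem 3.5 to (3.17) with $s_i=\delta/\varepsilon_i$, $u=(x_0,Ax_0)$ and $\lambda=(4K/\delta)^2$. The counts follow from $\lambda s_i=16K^2/(\varepsilon_i\delta)$ and $\bar L_i\le3s_i$.

Take $x^*=P_\Omega x_0$. Then $D_\lambda(u)\le\|u-z^*\|\le\sqrt2R$ by (2.2). Thus (3.15) gives

$$\|m\|\le\sqrt2KR/\lambda\le\delta R/2,\qquad\|z-z^*\|\le2\sqrt2KR.$$

By (3.18), $\|Ax-y\|\le2KR/\sqrt\lambda=\delta R/2$ and $s_i\nu_i\|m_i\|\le\delta R$. This is (1.3). □

We now recover the viscosity limit of [5] with counts of the same orders. Let $f:H_1\to H_1$ be a $\mu$-contraction, and take $s_1=s_2=1$. The operator

$$\Theta(x,y)=(x-f(x),0)+F_3(x,y)$$

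is $4$-Lipschitz. It is $(1-\mu)/3$-strongly monotone, because $\|x\|^2+\|y\|^2\le3\|x\|^2+2\|Ax-y\|^2$. Hence $\bar f=I-\frac{1-\mu}{48}\Theta$ is a contraction with constant $\bar\mu=(1-(1-\mu)^2/144)^{1/2}$.

Put $\eta=(1-\bar\mu)/4$. Given $z_0\in H_1\times H_2$ and perturbations $e_k$, iterate

$$\begin{cases}u_k=z_k+e_k,\\ M_kz=Mz+4^{-k}(z-\bar f(u_k))\quad(z\in H_1\times H_2),\\ z_{k+1}=\text{the point returned by Theorem 3.5 for }M_k,\ u=u_k,\ \lambda=4^kK/\eta.\end{cases}\tag{3.19}$$

The added affine term is absorbed into $B$ and does not change the cost of a resolvent.

**Theorem 3.8.** *Let Assumption 3.6 hold and $e_k\to0$. Then $z_k$ converges strongly to $z^*=(x^*,Ax^*)$, where $x^*=P_\Omega f(x^*)$. The three left-hand sides of (1.3), evaluated at $z_k$, are $o(2^{-k})$. Computing $z_1,\dots,z_k$ takes $O(2^k)$ calls to $A$, $B_1$, $B_2$ and $O(4^{k/\beta_i})$ calls to $C_i$, with constants depending only on $\mu$.*

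*Proof.* Since $\Theta z^*=(x^*-f(x^*),0)$, we have $\langle\Theta z^*,z-z^*\rangle\ge0$ for all $z\in Z$. That is, $z^*=P_Z\bar f(z^*)$.

The operator $M_k$ is $4^{-k}$-strongly monotone, and its zero is $q_k=J^M_{4^k}\bar f(u_k)$. By (2.2) and (3.15), the returned element $\tilde m_k\in M_kz_{k+1}$ satisfies

$$\|z_{k+1}-q_k\|\le4^k\|\tilde m_k\|\le\eta\|u_k-q_k\|.$$

Lemma 2.4 gives $\|q_k-z^*\|\le\bar\mu\|u_k-z^*\|+o(1)$. Therefore

$$\|u_{k+1}-z^*\|\le(\bar\mu+2\eta)\|u_k-z^*\|+o(1).$$

As $\bar\mu+2\eta<1$, both $u_k$ and $z_k$ tend to $z^*$.

The vector $\tilde m_k-4^{-k}(z_{k+1}-\bar f(u_k))\in Mz_{k+1}$ has norm $O(4^{-k})$, so (3.18) gives the residual estimate. The counts are geometric sums. □

In particular, perturbations of the kind used in superiorization [26], with summable step sizes and bounded directions, may be inserted between the rounds of (3.19).

## 4. Worst-Case Examples

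In this section, four examples show that no count in Theorem 3.7 can be improved in order.

**Theorem 4.1.** *Fix $\nu_i>0$, $\theta_i\in[0,\pi/2]$ and $0<\varepsilon_1,\varepsilon_2\le\delta\le1$. Suppose that a deterministic method returns an $(\varepsilon_1,\varepsilon_2,\delta)$-solution for every problem on separable Hilbert spaces that satisfies Assumption 3.6. Suppose also that it makes at most $N$ calls to one specified oracle. Then*

$$N+2\ge\begin{cases}(6\delta)^{-1}&\text{for }A,\\[2pt] \frac1{17}(\varepsilon_i\delta)^{-1/2}&\text{for }B_i,\text{ and for }C_i\text{ if }\theta_i=0,\\[2pt] \Big(\dfrac{\sin^2\theta_i}{900\,\varepsilon_i\delta}\Big)^{1/\beta_i}&\text{for }C_i\text{ if }\theta_i>0.\end{cases}$$

*This remains true if the other four operators are given to the method in full. For $\theta_i=\pi/m$, it remains true if $C_i$ is required to be $m$-cyclically monotone.*

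We use the classical devices of a resisting oracle and a geometric solution vector [8, 27]. By rescaling $B_i$ and $C_i$, we may take $\nu_i=1$. We also take $x_0=0$.

Let $(\mathbf e_k)_{k\ge1}$ be the standard basis of $l_2$, let $S$ be the right shift, and let $V_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. Put

$$q=\frac{N+1}{N+2},\qquad\chi=(1,q,q^2,\dots),\qquad\rho=\|\chi\|.$$

Then $(I-qS)\chi=\mathbf e_1$ and $d(\chi,V_{N+1})=q^{N+1}\rho\ge\rho/e$. Since $\|(I-qS)v\|\ge(1-q)\|v\|$, we obtain

$$\|(I-qS)v-\mathbf e_1\|\ge\frac{\rho}{e(N+2)}\qquad(v\in V_{N+1}).\tag{4.1}$$

Each example is a family of problems indexed by the linear isometries $W:l_2\to l_2$ with $W\mathbf e_1=\mathbf e_1$. Only the specified oracle depends on $W$, and $R\le\rho$ in every case. Call a point *$k$-early* if $W^*$ maps each of its $l_2$-components into $V_k$.

**Lemma 4.2.** *Suppose that, for $1\le k\le N$, the answer at a $k$-early point is determined by the query and $W\mathbf e_1,\dots,W\mathbf e_{k+1}$. Then, for some $W$, the output of the method is $(N+1)$-early.*

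*Proof.* When the $k$-th call is made, choose $W\mathbf e_{k+1}$ to be a unit vector orthogonal to the earlier columns and to all $l_2$-components of the first $k$ queries. Answer as for a $k$-early point. When the method stops, choose the remaining orthonormal columns orthogonal to all $l_2$-components of the queries and of the output. For this $W$, the $k$-th query is $k$-early, so every answer was correct, and the output is $(N+1)$-early. □

**Example 4.3** (the linear operator). Let $H_1=H_2=l_2$, $B_1=0$, $C_1=C_2=0$, $B_2=N_{\{\mathbf e_1/2\}}$, and

$$A=\tfrac12(I-qWSW^*).$$

Then $W\chi\in\Omega$. Both $S$ and $S^*$ map $V_k$ into $V_{k+1}$, so Lemma 4.2 applies. The output must have $y=\mathbf e_1/2$, and (4.1) gives

$$\delta\rho\ge\|W^*(Ax-y)\|\ge\frac{\rho}{2e(N+2)}.$$

In the remaining examples, write $\varepsilon=\varepsilon_i$ and $s=\sqrt{\varepsilon/\delta}\le1$. We construct $B_i=B$ and $C_i=C$ on a product $E\times E'$ so that $B+C$ has a zero of norm $\rho$ in $E\times\{0\}$. The other data are as follows.

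- For $i=1$, let $H_2=E'$, let $A$ be the projection onto $E'$, and let $B_2=N_{\{0\}}$, $C_2=0$.
- For $i=2$, let $H_1=E$, let $A$ be the inclusion of $E$, and let $B_1=0$, $C_1=0$.

In both cases, the output contains a point $z\in E\times E'$, with $E'$-component $\xi'$, such that

$$d\big(0,(B+C)z\big)\le\varepsilon\rho,\qquad\|\xi'\|\le\delta\rho.\tag{4.2}$$

**Example 4.4** (a resolvent). Let $E=l_2\times l_2$, $E'=l_2$ and $z=(\xi,\zeta,\xi')$. Let $C$ be the gradient of $\frac14\|\zeta-s\xi'\|^2$, which is $1$-ism and $0$-sectorial. Let $B=N_Q$, where

$$Q=\{z:\mathcal Kz=\mathbf e_1\},\qquad\mathcal Kz=(I-qS)W^*\xi+(I+qS)W^*\zeta.$$

The point $(W\chi,0,0)$ is a zero of $B+C$. Every resolvent of $B$ is

$$P_Qz=z-\mathcal K^*(\mathcal K\mathcal K^*)^{-1}(\mathcal Kz-\mathbf e_1).$$

The operator $\mathcal K\mathcal K^*=2(I+q^2SS^*)$ is diagonal, so Lemma 4.2 applies.

Normal vectors to $Q$ have zero $E'$-component. Thus (4.2) gives $z\in Q$ and $\frac s2\|\zeta-s\xi'\|\le\varepsilon\rho$, whence $\|\zeta\|\le3\sqrt{\varepsilon\delta}\,\rho$. By (4.1),

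$$\frac\rho{e(N+2)}\le\|(I+qS)W^*\zeta\|\le6\sqrt{\varepsilon\delta}\,\rho.$$

**Example 4.5** (a gradient). Let $E=E'=l_2$ and $B=0$, and let $C$ be the gradient of

$$\tfrac1{10}\big\|(I-qS)W^*\xi-\mathbf e_1-sW^*\xi'\big\|^2.$$

It is $1$-ism and vanishes at $(W\chi,0)$, and Lemma 4.2 applies. The $E'$-component of $Cz$ has norm $\frac s5\|(I-qS)W^*\xi-\mathbf e_1-sW^*\xi'\|$. Hence (4.1) and (4.2) give

$$\frac1{e(N+2)}\le\frac{5\varepsilon}s+s\delta=6\sqrt{\varepsilon\delta}.$$

**Example 4.6** (a forward operator with $\theta=\theta_i>0$). Let $\beta=\beta_i$, and write $(1-\zeta)^\beta=\sum_{k\ge0}\gamma_k\zeta^k$. On $l_2$, consider the shifted Grünwald matrix [28]

$$(Gv)_j=-\sum_{k\ge0}\gamma_kv_{j-1+k},\qquad v_0:=0.$$

It maps $V_k$ into $V_{k+1}$. It is the compression of the convolution operator on $l_2(\mathbb Z)$ with symbol

$$g(\omega)=-e^{-\mathrm i\omega}(1-e^{\mathrm i\omega})^\beta=\big(2\sin\tfrac\omega2\big)^\beta e^{\mathrm i\theta(1-\omega/\pi)},\qquad0<\omega<2\pi.$$

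We have $|\arg g|\le\theta$ and $\cos\arg g\ge\sin\frac\omega2\ge|g|/4$. Hence $G$ and $WGW^*$ are $\theta$-sectorial and $\frac14$-ism.

Put $\alpha=(1-q)^\beta/q$. Then $(N+2)^{-\beta}\le\alpha\le1$, and direct substitution gives $(G+\alpha I)\chi=\mathbf e_1/q$. Let $\psi$ be the unit vector in the direction of $\chi-P_{V_{N+1}}\chi$, so that $\langle\psi,\chi\rangle=q^{N+1}\rho$. Take $E=l_2$, $E'=\mathbb R$, $B=0$ and

$$10\,C(\xi,\xi')=\Big(WGW^*\xi+\alpha\xi-\frac{\mathbf e_1}q,\ \ s^2\xi'+s\sqrt\alpha\,\sin\theta\,\big(\langle\psi,W^*\xi\rangle-q^{N+1}\rho\big)\Big).$$

This operator vanishes at $(W\chi,0)$.

Write the linear part of $10C$ as $z\mapsto(WGW^*\xi,0)+G'z$, and put $a=\alpha\|\xi\|^2+s^2|\xi'|^2$. For complex $z=(\xi,\xi')$,

$$|\langle G'z,z\rangle-a|\le\tfrac12a\sin\theta,\qquad\|G'z\|^2\le3a.$$

Thus $G'$ is $\theta$-sectorial and $\frac16$-ism. It follows that $C$ is $\theta$-sectorial and $1$-ism.

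At an $(N+1)$-early point we have $\langle\psi,W^*\xi\rangle=0$. So Lemma 4.2 applies, and the $E'$-component in (4.2) gives

$$\frac{\sin\theta}{e\,(N+2)^{\beta/2}}\le\sqrt\alpha\,q^{N+1}\sin\theta\le\frac{10\varepsilon}s+s\delta=11\sqrt{\varepsilon\delta}.$$

*Proof of Theorem 4.1.* Examples 4.3–4.6 give the stated bounds, since $2e<6$, $6e<17$ and $11e<30$. In each example, the other four operators do not depend on $W$, so they may be disclosed in advance. All forward operators are affine, and the last assertion follows from Lemma 2.3. □

## 5. Conclusion

For consistent problems and tolerances $\varepsilon_1,\varepsilon_2\le\delta$, we determined the dimension-free deterministic complexity of each of the five oracles of the SMVIP, and showed that one multirate algorithm attains all five orders. Under the standard assumptions, only the forward operators force the cost $\varepsilon^{-2}$. Any sectoriality of one of them lowers its own cost, whatever the other operators are. A viscosity version keeps these orders and converges strongly under vanishing perturbations between rounds.

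The results count oracle calls only. The constants have not been optimized, and the filters use the full history of a run of Algorithm 1. Randomized methods and the range $\varepsilon_i>\delta$ are not covered.
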